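\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newcommand{\Diam}{\operatorname{Diam}}
\newcommand{\ri}{\operatorname{ri}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\Large \bf Matching Instance-wise Complexity Bounds}

\vspace{5pt}

{\Large \bf for the Inexact Conditional Gradient Method}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the conditional gradient method whose direction finding subproblem is
solved with a fixed positive relative error. Let $b(t)$ be the least diameter of
a cap of the compact convex feasible set that contains all the $t$-optimal
points. Suppose that the goal function is either strongly convex with Lipschitz
gradient or convex quadratic, and that the solutions lie on the relative
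boundary. We prove that on \emph{every} such problem the best number of steps
that can be guaranteed for accuracy $\varepsilon$ has the exact order
$\int_\varepsilon^1 (1+b(t)^2/t)\,dt/t$. The lower bound holds for all
step-sizes, even those chosen with full knowledge of the problem and of the
errors. The upper bound is attained by a threshold method with normalized
non-monotone steps and no line-search. On a suitable triangle this method
converges linearly, whereas every descent threshold method with non-increasing
tolerances can be forced to make $\Omega(\varepsilon^{-1/2})$ steps.
\end{abstract}

\section{Introduction} \label{sc:1}

Let $D$ be a convex compact set in $\mathbb{R}^n$ and let $f$ be a smooth convex
function. We consider the problem
\begin{equation} \label{eq:1.1}
\min_{x\in D} \to f(x),
\end{equation}
with solution set $D^*$ and optimal value $f^*$. The quality of a point $x\in D$
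is measured by
$$
\Delta(x)=f(x)-f^* \quad\mbox{or}\quad
\mu(x)=\max_{y\in D}\langle f'(x),x-y\rangle ,
$$
and convexity gives $\Delta(x)\le\mu(x)$. The conditional gradient method
\cite{FW56,LP66} moves from the current point $x$ towards a point $y$ that
attains this maximum.

Konnov \cite{Kon18} made its iterations cheaper in two ways. First, the
line-search is replaced with a test that is applied after the step and affects
only the later step-sizes. Second, the maximizer $y$ is replaced with any point
whose linearized descent reaches a current tolerance. A closely related weak
separation oracle was introduced by Braun, Pokutta, and Zink \cite{BPZ17}, and
fixed relative errors in the subproblem were considered in \cite{LJSP13}. The
complexity estimate for the inexact method in \cite[Section 4]{Kon18} has the
classical order $L\rho^2/\varepsilon$, where $L$ is the Lipschitz constant of the
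gradient and $\rho=\Diam D$. We ask how far this estimate can be improved on a
\emph{given} problem if the step-size rule is completely at our disposal.

For the exact method, many sufficient conditions for faster convergence are
known. They involve strong or uniform convexity of $D$ \cite{LP66,GH15,KAP21}, or
growth and sharpness properties \cite{Dun79,Pen23,Pok26a,Pok26b}. The known lower
bounds are of two kinds. Those in \cite{Jag13,Lan13,GL26} apply to wide classes
of methods, but use special problems whose dimension grows with the number of
steps. The others keep the dimension fixed, but concern particular sets and
step-size rules. They treat exact line-search on polytopes \cite{CC68}, exact
line-search and short steps on Euclidean balls \cite{HDZ26} and on some uniformly
convex sets of order at least three \cite{HRP26}, and prescribed step-sizes on a
square \cite{Har26}. The rule does matter here, since prescribed step-sizes can
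be much faster than line-search on polytopes \cite{Bac21,WKP23}.

We show that for the inexact method the question is answered by a single formula.
A \emph{cap} of $D$ is its intersection with a closed half-space. For $t>0$ and
$\varepsilon>0$ we set $D_t=\{x\in D \mid \Delta(x)\le t\}$,
\begin{equation} \label{eq:1.2}
\begin{split}
b(t)&=\inf\{\Diam C \mid C \mbox{ is a cap of } D,\ D_t\subseteq C\},\\
J(\varepsilon)&=\int_\varepsilon^1\Big(1+\frac{L\,b(t)^2}{t}\Big)\frac{dt}{t}.
\end{split}
\end{equation}
Assume that the curvature of $f$ is bounded from above and below in the same
seminorm, and that no solution lies in the relative interior of $D$. In Section
\ref{sc:3} we prove that, for any fixed positive relative error, the subproblem
can be answered so that every choice of step-sizes needs
$\Omega(J(\varepsilon))$ steps. In Section \ref{sc:4} we combine the two
simplifications of \cite{Kon18} in a new way and obtain a method that always
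needs $O(J(\varepsilon))$ steps. If the linearization of $f$ at a solution is not
constant on $D$, the ratio of the two bounds as $\varepsilon\to0$ depends only on
the error level and on the condition number of $f$. In Section \ref{sc:5} we show
that the order $J(\varepsilon)$ cannot in general be attained by descent
threshold methods with non-increasing tolerances. Section \ref{sc:6} evaluates
$J$ for several standard sets.

The lower bound concerns the worst admissible answers and the conditional
gradient update itself. It does not cover away steps or other corrections, and it
does not contain the above lower bounds for the exact method.

Several ideas in the proofs have earlier sources. The slow decay of the weight of
a non-optimal point underlies the bound of Canon and Cullum \cite{CC68}. The
growth condition of Dunn \cite{Dun79} controls the caps cut off orthogonally to
the gradient at the solution, whereas (\ref{eq:1.2}) admits all directions.
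Counting normalized steps with a linear function follows the perceptron argument
\cite{Nov62}. Returning to a stored point after unsuccessful non-monotone steps
is the idea of the watchdog technique \cite{CPLP82}.

\section{Basic assumptions and properties of caps} \label{sc:2}

We fix a seminorm $\|\cdot\|$ on $\mathbb{R}^n$, measure all lengths and diameters
in it, and put
$$
B(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle .
$$
The upper bounds need only the first of the following assumptions.

\medskip
{\bf (H1)} {\em The set $D$ is nonempty, convex, and compact. The function $f$ is
convex and continuously differentiable on a neighborhood of $D$, and
$B(y,x)\le (L/2)\|y-x\|^2$ for some $L>0$ and all $x,y\in D$.}

{\bf (H2)} {\em For some $m\in(0,L]$ and all $x,y\in D$ we have
$B(y,x)\ge (m/2)\|y-x\|^2$. Besides, $D^*\cap\ri D=\varnothing$.}
\medskip

The two inequalities hold in the Euclidean norm for a strongly convex function
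with Lipschitz gradient. For a convex quadratic function with Hessian $H$,
possibly singular, they hold with $m=L=1$ and $\|x\|^2=\langle Hx,x\rangle$. The
last condition in (H2) excludes interior solutions, for which linear convergence
in the strongly convex case is classical \cite{GM86}.

We fix a point $x^*\in D^*$ and call the problem \emph{active} if
$\langle f'(x^*),\cdot\rangle$ is not constant on $D$. When $D$ has interior
points, this means that $f'(x^*)\ne0$.

We use two descriptions of inexactness, both with an error level $\eta\in[0,1)$.
An \emph{$\eta$-oracle} is a mapping $z(\cdot)$ such that, for each $x\in D$,
$$
z(x)\in Z_\eta(x)=\{z\in D \mid \langle f'(x),x-z\rangle\ge(1-\eta)\mu(x)\}.
$$
The second description is the following threshold test.

\medskip
{\bf (T)} {\em Given $x\in D$ and a tolerance $\delta>0$, either return a point
$z\in D$ with $\langle f'(x),x-z\rangle\ge(1-\eta)\delta$, or report correctly
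that $\mu(x)<\delta$ (a restart).}
\medskip

For $\eta=0$ this is the test of \cite{Kon18}. The slack $\eta>0$ corresponds to
the accuracy parameter of \cite{BPZ17}. As in \cite{Kon18}, the point $z$ need
not be a vertex. One call of an $\eta$-oracle implements (T), because
$\langle f'(x),x-z(x)\rangle<(1-\eta)\delta$ implies $\mu(x)<\delta$.

Fix a starting point $x^0\in D\setminus D^*$. A sequence $\{x^k\}$ is said to
\emph{follow} the oracle $z(\cdot)$ if for each $k$ we have
$x^{k+1}\in[x^j,z(x^j)]$ for some $j\le k$. Thus any step-sizes in $[0,1]$ and any
returns to earlier points are allowed. We define
$$
N_\eta(\varepsilon)=\sup_{z(\cdot)}\ \inf_{\{x^k\}}\
\inf\{k \mid \Delta(x^k)\le\varepsilon\},
$$
where $z(\cdot)$ ranges over the $\eta$-oracles and $\{x^k\}$ over the sequences
that follow $z(\cdot)$. The sequence is chosen after the oracle. Hence a lower
bound on $N_\eta(\varepsilon)$ applies to all step-size rules at once, including
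randomized ones.

The next lemma collects the properties of $b$ that we need.

\begin{lemma} \label{lm:2.1}
Suppose that (H1) holds and $t>0$.

(i) If $s\ge1$, then $b(t)\le b(st)\le s\,b(t)$.

(ii) Let $x^0,\dots,x^k\in D_t$ and $x^{j+1}=x^j+\lambda_j(z^j-x^j)$, where
$z^j\in D$ and $\lambda_j\in[0,1]$. Then
$$
\sum_{j<k}\|x^{j+1}-x^j\|\le b(t)\Big(1+2\sum_{j<k}\lambda_j\Big).
$$

(iii) If $x\in D_t$ and $x\pm v\in D$, then $b(t)\ge\|v\|$.
\end{lemma}
{\bf Proof.} Take any cap
$C=\{x\in D \mid \langle a,x\rangle\le\gamma\}\supseteq D_t$. We claim that
$C=\{x\in D \mid \psi(x)\le1\}$ for an affine function $\psi$ with
$\min_D\psi=0$. If $C=D$, we take $\psi=0$. Otherwise let
$\gamma_0=\min_D\langle a,\cdot\rangle$. If $\gamma=\gamma_0$, a segment from $x^*$
to a point of $D\setminus C$ would meet $C$ only at $x^*$, although its initial
part lies in $D_t$. Hence $\gamma>\gamma_0$, and we take
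$\psi=(\langle a,\cdot\rangle-\gamma_0)/(\gamma-\gamma_0)$.

For $s\ge1$ put $C_s=\{x\in D \mid \psi(x)\le s\}$. The homothety with ratio $1/s$
centered at a zero of $\psi$ in $D$ maps $C_s$ into $C$, so
\begin{equation} \label{eq:2.1}
\Diam C_s\le s\Diam C .
\end{equation}
If $x\in D_{st}$, then $x^*+(x-x^*)/s\in D_t$. Since $\psi(x^*)\ge0$, this gives
$\psi(x)\le s$. Thus $D_{st}\subseteq C_s$, which proves the second inequality in
(i). The first one is clear.

In (ii), both $x^j$ and $z^j$ belong to $C_s$ with $s=1+\psi(z^j)$, and
$$
\lambda_j\psi(z^j)=\psi(x^{j+1})-\psi(x^j)+\lambda_j\psi(x^j)
\le\psi(x^{j+1})-\psi(x^j)+\lambda_j .
$$
By (\ref{eq:2.1}),
$\|x^{j+1}-x^j\|\le[\psi(x^{j+1})-\psi(x^j)+2\lambda_j]\Diam C$. We sum over $j$,
use $\psi(x^k)-\psi(x^0)\le1$, and take the infimum over $C$.

Finally, a half-space containing $x$ contains $x+v$ or $x-v$, which gives (iii).
\QED

By (i), the function $b$ is continuous. Hence $J$ is well defined and decreasing
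on $(0,\infty)$, and $J(\varepsilon)\ge\ln(1/\varepsilon)$ for $\varepsilon\le1$.

\section{A lower bound for arbitrary step-sizes} \label{sc:3}

Throughout this section, (H1) and (H2) hold and $\eta\in(0,1)$. Our oracle will
spend one part of the permitted error on making the direction long. It will spend
the other part on increasing an affine function $\varphi\ge0$ that vanishes on
$D^*$. A step of size $\lambda$ can remove at most the fraction $\lambda$ of
$\varphi$, so this second error is slow to disappear. We begin by constructing
$\varphi$.

\begin{lemma} \label{lm:3.1}
There exist $q\in\{1,2\}$, an affine function $\varphi$, a point $\bar u\in D$
with $\varphi(\bar u)>0$, and numbers $M,t_0>0$ with the following properties.

(i) $0\le\varphi(x)\le\Delta(x)^{1/q}$ for all $x\in D$.

(ii) For each $x\in D$ with $0<\Delta(x)\le t_0$ there is $u\in D$ such that
$$
\langle f'(x),u-x\rangle\le\mu(x)\le M\Delta(x)^{1-1/q}\varphi(u).
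$$
If the problem is active, one can take $q=1$ and $M=2$.
\end{lemma}
{\bf Proof.} Let $h=\Delta(x)\in(0,1]$, $g=f'(x)$, $g^*=f'(x^*)$, and
$A=L/m+L\rho^2/2$. For $y\in Z_0(x)$ we have
$$
0\le\Delta\big(x+\sqrt h\,(y-x)\big)\le h-\sqrt h\,\mu(x)+Lh\rho^2/2,
$$
and therefore
\begin{equation} \label{eq:3.1}
\mu(x)\le A\sqrt h .
\end{equation}
Optimality of $x^*$ gives $h\ge B(x,x^*)\ge(m/L)B(x^*,x)$. For any $v\in D$,
convexity at $x$ and the upper curvature bound at $x^*$ yield
$$
\sqrt h\,\langle g,v-x^*\rangle-B(x^*,x)
\le\Delta\big(x^*+\sqrt h\,(v-x^*)\big)
\le\sqrt h\,\langle g^*,v-x^*\rangle+Lh\rho^2/2 .
$$
Hence
\begin{equation} \label{eq:3.2}
\langle g,v-x^*\rangle\le\langle g^*,v-x^*\rangle+A\sqrt h .
\end{equation}
We will take $u=x^*+\sigma(\bar u-x^*)$ with $\sigma\in[0,1]$. Since
$\langle g,x^*-x\rangle\le0$, and since $\varphi(x^*)$ will be zero, we then have
\begin{equation} \label{eq:3.3}
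\langle g,u-x\rangle\le\sigma\langle g,\bar u-x^*\rangle,\qquad
\varphi(u)=\sigma\varphi(\bar u).
\end{equation}

\textit{Case 1: The problem is active.}
Set $q=1$ and $\varphi=\langle g^*,\cdot-x^*\rangle$. Then (i) holds, and we can
choose $\bar u\in D$ with $\varphi(\bar u)>0$. Let
$t_0=\min\{1,(\varphi(\bar u)/A)^2\}$ and $\sigma=\mu(x)/(2\varphi(\bar u))$. For
$h\le t_0$, (\ref{eq:3.1}) gives $\sigma\le1$ and (\ref{eq:3.2}) gives
$\langle g,\bar u-x^*\rangle\le2\varphi(\bar u)$. Now (ii) with $M=2$ follows from
(\ref{eq:3.3}).

\textit{Case 2: The problem is not active.}
Here $\langle g^*,v-x^*\rangle=0$ on $D$, so
$$
(m/2)\|v-x^*\|^2\le\Delta(v)\le(L/2)\|v-x^*\|^2\qquad\forall v\in D .
$$
Let $\Pi$ be a linear map with the same kernel as the seminorm. We have
$\ri(\Pi D)=\Pi(\ri D)$; see \cite[Theorem 6.6]{Roc70}. If this set contained
$\Pi x^*$, some $v\in\ri D$ would satisfy $\|v-x^*\|=0$ and would be a solution,
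contrary to (H2). Thus $\Pi x^*$ is a relative boundary point of $\Pi D$. A proper
supporting hyperplane at this point gives a function
$\varphi=\langle a,\Pi(\cdot-x^*)\rangle$ that is non-negative on $D$ and positive
at some $\bar u\in D$. We scale $a$ so that
$\varphi(v)\le\sqrt{m/2}\,\|v-x^*\|$ for all $v$. Then (i) holds with $q=2$. Take
$t_0=1$ and $\sigma=\mu(x)/(A\sqrt h)$. Relations (\ref{eq:3.1})--(\ref{eq:3.3})
give $\sigma\le1$ and (ii) with $M=A/\varphi(\bar u)$. \QED

The following observation will let us take the answers at extreme points.

\begin{lemma} \label{lm:3.2}
Let $U$ be a convex set, $x\in D$, $\tilde z\in Z_\eta(x)$, and
$[x,\tilde z]\cap U=\varnothing$. Then $[x,z]\cap U=\varnothing$ for some extreme
point $z$ of $Z_\eta(x)$.
\end{lemma}
{\bf Proof.} Since $x\notin U$, the points $z$ with $[x,z]\cap U\ne\varnothing$
form the set $\{x+r(u-x)\mid u\in U,\ r\ge1\}$, which is convex. If it contained
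all the extreme points of the convex compact set $Z_\eta(x)$, it would contain
$\tilde z$. \QED

Now put
$$
K=3M/\eta,\qquad R=(1+K)^q,\qquad \Gamma=38R^3L/(m\eta^2).
$$
For $x\in D\setminus D^*$ let $s(x)$ be the unique positive root of the equation
\begin{equation} \label{eq:3.4}
s^q=\Delta(x)+Ks^{q-1}\varphi(x),
\end{equation}
and let $V(x)=s(x)^q/R$. Clearly $s(x)\ge\Delta(x)^{1/q}$. Dividing (\ref{eq:3.4})
by $s^{q-1}$ and using Lemma \ref{lm:3.1}(i), we also get
$s(x)\le(1+K)\Delta(x)^{1/q}$. Therefore
\begin{equation} \label{eq:3.5}
V(x)\le\Delta(x)\le RV(x).
\end{equation}

\begin{proposition} \label{pro:3.1}
There is a number $J_0$ with the following property. For each
$x\in D\setminus D^*$ there is an extreme point $z$ of $Z_\eta(x)$ such that every
$x'\in[x,z]$ satisfies $x'\notin D^*$ and
$$
J(V(x'))\le\max\{J(V(x))+\Gamma,\ J_0\}.
$$
\end{proposition}
{\bf Proof.} Write $h=\Delta(x)$, $g=f'(x)$, $\mu=\mu(x)$, $s=s(x)$, and take
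$y\in Z_0(x)$.

\textit{Case 1: $h\le t_0$.}
Let $u$ be given by Lemma \ref{lm:3.1}(ii). By convexity, the cap
$C=\{v\in D\mid\langle g,v-x\rangle\le0\}$ contains $D_h$, so $\Diam C\ge b(h)$.
Consider the points
$$
\tilde z=(1-2\eta/3)\,y+(\eta/3)\,u+(\eta/3)\,v,\qquad v\in C .
$$
They all belong to $Z_\eta(x)$, because
$\langle g,x-\tilde z\rangle\ge(1-2\eta/3)\mu-(\eta/3)\mu$. They form a compact set
of diameter at least $\eta b(h)/3$. Hence we can choose $v$ so that
$d=\tilde z-x$ satisfies $\|d\|\ge\eta b(h)/6$. Since $\varphi\ge0$ on $D$ and
$s\ge h^{1/q}$, we also have
$$
Ks^{q-1}\varphi(\tilde z)\ge Mh^{1-1/q}\varphi(u)\ge\mu .
$$

Define the convex function $F=\Delta+Ks^{q-1}\varphi$, where $s$ is kept fixed. By
(H2), (\ref{eq:3.4}), and $\langle g,d\rangle\ge-\mu$, for all $\lambda\in[0,1]$ we
obtain
\begin{align*}
F(x+\lambda d)&\ge\big[h-\lambda\mu+(m/2)\lambda^2\|d\|^2\big]
+\big[(1-\lambda)(s^q-h)+\lambda\mu\big]\\
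&=h+(1-\lambda)(s^q-h)+(m/2)\lambda^2\|d\|^2 .
\end{align*}
The last expression is at least $h\ge s^q/R$. It is also at least
$$
s^q-\lambda s^q+(m/2)\lambda^2\|d\|^2\ge s^q-s^{2q}/(2m\|d\|^2).
$$
Thus $F\ge\chi s^q$ on $[x,\tilde z]$, where
$$
\chi=\max\Big\{\frac1R,\ 1-\frac{18\,s^q}{m\eta^2b(h)^2}\Big\}\in(0,1).
$$
(If $b(h)=0$, the second estimate and the second entry are omitted.) Lemma
\ref{lm:3.2}, applied to the subset of $D$ where $F<\chi s^q$, gives an extreme
point $z$ of $Z_\eta(x)$ such that $F\ge\chi s^q$ on $[x,z]$.

Let $x'\in[x,z]$. Then $x'\notin D^*$, since $F=0$ on $D^*$. Write $s'=s(x')$,
$V=V(x)$, and $V'=V(x')$. If $s'\ge s$, then $J(V')\le J(V)$. If $s'<s$, equation
(\ref{eq:3.4}) at $x'$ gives
$$
\chi s^q\le F(x')\le(s/s')^{q-1}(s')^q=s^{q-1}s' .
$$
Hence $s'\ge\chi s$ and $V'\ge\chi^2V$. As $1-\chi^2\le2(1-\chi)$ and $s^q=RV$, it
follows that
$$
V/V'\le R^2,\qquad m\,b(h)^2(1-V'/V)\le36RV/\eta^2 .
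$$
Since $b(t)\le b(h)$ for $t\le V$, we conclude that
$$
J(V')-J(V)\le\ln\frac{V}{V'}+L\,b(h)^2\,\frac{1-V'/V}{V'}
\le2\ln R+\frac{36R^3L}{m\eta^2}\le\Gamma .
$$

\textit{Case 2: $h>t_0$.}
Let $Q$ be the maximum of $|\langle f'(v),v'-v''\rangle|$ over $v,v',v''\in D$.
Then $t_0<\mu\le Q$. Set $\sigma=\eta t_0/Q$ and
$\tilde z=(1-\sigma)y+\sigma\bar u$. We have
$\langle g,x-\tilde z\rangle\ge\mu-\sigma Q\ge(1-\eta)\mu$, so
$\tilde z\in Z_\eta(x)$. Consider $x'=x+\lambda(\tilde z-x)$ with
$\lambda\in[0,1]$. If $\lambda\le t_0/(2Q)$, then
$\Delta(x')\ge h-\lambda Q\ge t_0/2$. Otherwise
$$
\Delta(x')^{1/q}\ge\varphi(x')\ge\sigma t_0\varphi(\bar u)/(2Q).
$$
Thus $\Delta\ge t_1$ on $[x,\tilde z]$, where $t_1>0$ does not depend on $x$. By
Lemma \ref{lm:3.2}, the same is true on $[x,z]$ for an extreme point $z$ of
$Z_\eta(x)$. In view of (\ref{eq:3.5}), we can take $J_0=J(t_1/R)$. \QED

\begin{theorem} \label{thm:3.1}
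Suppose that (H1) and (H2) hold and $\eta\in(0,1)$. Then there is an
$\eta$-oracle with the following properties.

(i) For each $x^0\in D\setminus D^*$ there is a number $C_0$ such that every
sequence that starts at $x^0$ and follows this oracle satisfies
$$
\Delta(x^k)\le\varepsilon\quad\Longrightarrow\quad
k\ge(J(\varepsilon)-C_0)/\Gamma .
$$
If the problem is active, then $\Gamma\le38\cdot7^3L/(m\eta^5)$.

(ii) Each answer lies on a face of $D$ of dimension at most one. In particular,
it is an extreme point of $D$ if $D$ is strictly convex and $\dim D\ge2$.
\end{theorem}
{\bf Proof.} For $x\notin D^*$ let $z(x)$ be given by Proposition \ref{pro:3.1}.
For $x\in D^*$ take any extreme point of $Z_\eta(x)$. Put
$C_0=\max\{J_0,J(V(x^0))\}$. By induction, $x^k\notin D^*$ and
$J(V(x^k))\le C_0+\Gamma k$ for all $k$. If $\Delta(x^k)\le\varepsilon$, then
(\ref{eq:3.5}) gives $J(\varepsilon)\le J(V(x^k))$. In the active case,
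$R=1+6/\eta\le7/\eta$. This proves (i).

Suppose that $z(x)$ lies in the relative interior of a face of dimension at least
two. Then it is the midpoint of a segment in this face that is orthogonal to
$f'(x)$. This segment lies in $Z_\eta(x)$, so $z(x)$ is not an extreme point of
$Z_\eta(x)$. The contradiction proves (ii). \QED

The same bound applies when the directions come from the test (T) with $\eta>0$,
whatever tolerances are used. Indeed, the test may report a restart when
$\mu(x)<\delta$ and return $z(x)$ otherwise. The condition $\eta>0$ cannot be
dropped, since one exact step minimizes an affine function.

\section{An optimal threshold method without line-search} \label{sc:4}

The method below keeps the two-level structure of the combined method (CGMIS) from
\cite[Section 5]{Kon18}, with three changes. The adaptive majorant $\tau$ bounds
the length of the step rather than the step-size. The descent test is summed over
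the steps and permits an increase of $f$ by one tolerance. After a failure of this
test, the stage begins anew. In this section $\eta\in[0,1)$ and $\alpha=1-\eta$.

\medskip
\noindent{\bf Method (CGMN).}

{\em Initialization:} Take $w^0\in D$ and a positive number
$\delta_0\ge\Delta(w^0)$. Put $\delta_p=2^{-p}\delta_0$ for all $p$. Set
$\tau=+\infty$ and $p=1$.

{\em Step 0:} Put $x^0=w^{p-1}$ and $k=0$.

{\em Step 1:} Apply (T) to $x^k$ and $\delta_p$. In case of a restart, put
$w^p=x^k$, increase $p$ by one, and return to Step 0. Otherwise denote the
returned point by $z^k$.

{\em Step 2:} Put $d^k=z^k-x^k$, $\lambda_k=\min\{1,\tau/\|d^k\|\}$ (with
$\lambda_k=1$ if $\|d^k\|=0$), and $x^{k+1}=x^k+\lambda_kd^k$. If
\begin{equation} \label{eq:4.1}
f(x^{k+1})\le f(x^0)+\delta_p
+\frac12\sum_{j=0}^k\lambda_j\langle f'(x^j),d^j\rangle ,
\end{equation}
increase $k$ by one and return to Step 1. Otherwise put
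$\tau=\frac12\max_{j\le k}\lambda_j\|d^j\|$ and return to Step 0. {\em (Failure)}
\medskip

An iteration uses one gradient, one function value, and one value of the seminorm.
The method does not use $L$, $m$, $\rho$, or $b$. Any positive upper bound on
$\mu(w^0)$ can serve as $\delta_0$. We call the work between two consecutive
visits to Step 0 a \emph{trial}, and set
$$
b_p=b(3\delta_p),\qquad
r_p=\frac{13Lb_p}{\alpha\delta_p}+\sqrt{\frac{L}{\delta_p}} .
$$
By Lemma \ref{lm:2.1}(i), the sequence $\{r_p\}$ is non-decreasing.

\begin{lemma} \label{lm:4.1}
Suppose that (H1) holds. A trial at stage $p$ with majorant $\tau$ applies (T) at
most $(7+13b_p/\tau)/\alpha$ times. If it ends in a failure, the new majorant
$\tau'$ satisfies
$$
1/(2r_p)\le\tau'\le\min\{\tau,\rho\}/2 .
$$
\end{lemma}
{\bf Proof.} The previous restart, or the choice of $\delta_0$, gives
$\Delta(x^0)\le\delta_{p-1}=2\delta_p$. Suppose that Step 1 is reached with index
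$k$, and put
$$
T=\sum_{j<k}\lambda_j,\qquad S=\sum_{j<k}\lambda_j\|d^j\| .
$$
All the earlier steps have passed the test (\ref{eq:4.1}), and
$\langle f'(x^j),d^j\rangle\le-\alpha\delta_p$. Hence
$x^0,\dots,x^k\in D_{3\delta_p}$ and
$0\le\Delta(x^k)\le3\delta_p-\alpha\delta_pT/2$. Together with Lemma
\ref{lm:2.1}(ii), this gives
$$
T\le6/\alpha,\qquad S\le13b_p/\alpha .
$$
Each step has either $\lambda_j=1$ or length $\tau$. Therefore $k\le T+S/\tau$,
which proves the first assertion.

Now let (\ref{eq:4.1}) fail at index $k$, and let
$\ell=\max_{j\le k}\lambda_j\|d^j\|$. By (H1),
$$
f(x^{k+1})\le f(x^0)+\sum_{j=0}^k\lambda_j\langle f'(x^j),d^j\rangle
+\frac L2\,\ell(S+\ell).
$$
The sum is negative, so the failure implies
$\delta_p<(L/2)\,\ell\,(13b_p/\alpha+\ell)$. If $\ell\le1/r_p$, the right-hand side
would be at most $\delta_p/2+\delta_p/2$. Hence $\ell>1/r_p$. It remains to note
that $\ell\le\min\{\tau,\rho\}$ and $\tau'=\ell/2$. \QED

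\begin{theorem} \label{thm:4.1}
Suppose that (H1) holds and $\eta\in[0,1)$. For any admissible answers of (T) and
any $P\ge1$, method (CGMN) finds a point $w^P$ with
$\Delta(w^P)\le\mu(w^P)<\delta_P$ after at most
\begin{equation} \label{eq:4.2}
\frac{C_1}{(1-\eta)^2}\bigg[\ln\Big(2+\frac{L\rho^2}{\delta_0}\Big)
+\sum_{p=1}^P\Big(1+\frac{L\,b(\delta_p)^2}{\delta_p}\Big)\bigg]
\end{equation}
applications of (T), where $C_1$ is an absolute constant.
\end{theorem}
{\bf Proof.} By Lemma \ref{lm:4.1} and the monotonicity of $\{r_p\}$, we have
$1/\tau\le2r_p$ throughout stage $p$. Each failure makes $\tau$ finite and at
least halves it. Hence every stage is finite, and the values of $1/\tau$ in the
trials of stage $p$ add up to at most $4r_p$.

Let $E$ be the number of failures in the first $P$ stages. If $E\ge1$, then
$1/(2r_P)\le2^{-E}\rho$. Using $b_P\le\rho$, we get
$$
2^E\le2\rho r_P\le\frac{27}{\alpha}\Big(1+\frac{L\rho^2}{\delta_P}\Big).
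$$
So in all cases $E\le P+\log_2[27(1+L\rho^2/\delta_0)/\alpha]$. There are $P+E$
trials, and by Lemma \ref{lm:4.1} they apply (T) at most
$$
\frac7\alpha(P+E)+\frac{52}{\alpha}\sum_{p=1}^Pb_pr_p
$$
times. Finally, $b_pr_p\le(14/\alpha)(1+Lb_p^2/\delta_p)$ and
$b_p\le3b(\delta_p)$. These estimates give (\ref{eq:4.2}). \QED

Thus the diameter $\rho$ in the estimate of \cite{Kon18} for stage $p$ is replaced
with $b(\delta_p)$. This includes the test of \cite{Kon18} and the exact solution
of the subproblem, since $\eta=0$ is allowed. For $\eta>0$, combining the two
bounds gives our main result.

\begin{theorem} \label{thm:4.2}
Suppose that (H1) and (H2) hold, $\eta\in(0,1)$, and $x^0\in D\setminus D^*$. Then
$$
0<\frac1\Gamma\le\liminf_{\varepsilon\to0}\frac{N_\eta(\varepsilon)}{J(\varepsilon)}
\le\limsup_{\varepsilon\to0}\frac{N_\eta(\varepsilon)}{J(\varepsilon)}
\le\frac{9C_1}{(1-\eta)^2},
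$$
and the upper bound is achieved by (CGMN). If the problem is active, then
$\Gamma\le38\cdot7^3L/(m\eta^5)$.
\end{theorem}
{\bf Proof.} The lower bound follows from Theorem \ref{thm:3.1}, since
$J(\varepsilon)\to\infty$. For the upper bound, start (CGMN) at the given point
and implement (T) with the given oracle. The points produced form a sequence that
follows this oracle. Let $\varepsilon<\min\{\delta_0,1/2\}$, and let $P$ be the
first index with $\delta_P\le\varepsilon$. The function $\omega(t)=1+Lb(t)^2/t$
satisfies $\omega(t)\le2\omega(t')$ for $t\le t'\le2t$. Hence
$$
\sum_{p=1}^P\omega(\delta_p)\le\frac{2}{\ln2}\int_{\varepsilon/2}^{\delta_0}
\omega(t)\frac{dt}{t},\qquad
\int_{\varepsilon/2}^{\varepsilon}\omega(t)\frac{dt}{t}
\le2\int_{\varepsilon}^{2\varepsilon}\omega(t)\frac{dt}{t}\le2J(\varepsilon).
$$
So the bracket in (\ref{eq:4.2}) is at most $9J(\varepsilon)+O(1)$. \QED

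For an active convex quadratic problem with its Hessian seminorm, both constants
depend only on $\eta$. They do not depend on the dimension, the set, or the
function. Also, since $\Delta\le\mu$ and (CGMN) certifies the value of $\mu$, the
same bounds hold for the stopping rule $\mu(x)\le\varepsilon$.

\section{The price of monotone descent} \label{sc:5}

Method (CGMN) allows $f$ to increase. We now show that this feature matters for
the number of steps, and not only for their cost.

Consider the method (CGMI) from \cite[Section 4]{Kon18}. It has the same Steps 0
and 1. Given $\beta,\theta\in(0,1)$, it takes as $\lambda_k$ the largest number
$\lambda\in\{1,\theta,\theta^2,\dots\}$ such that
\begin{equation} \label{eq:5.1}
f(x^k+\lambda d^k)\le f(x^k)+\beta\lambda\langle f'(x^k),d^k\rangle .
\end{equation}
For this method, one of the two factors $\rho$ can be replaced with $b(\delta_p)$.

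\begin{proposition} \label{pro:5.1}
Suppose that (H1) holds, $\eta\in[0,1)$, $\delta_0\ge\Delta(w^0)$, and
$\delta_p=2^{-p}\delta_0>0$. Then stage $p$ of (CGMI) contains at most
$C_2(1+L\rho\,b(\delta_p)/\delta_p)$ steps, where $C_2$ depends only on $\beta$,
$\theta$, and $\eta$.
\end{proposition}
{\bf Proof.} Let $\alpha=1-\eta$. All the points of the stage lie in
$D_{2\delta_p}$, and (\ref{eq:5.1}) gives $\sum\lambda_k\le2/(\alpha\beta)$. This
bounds the number of unit steps. By Lemma \ref{lm:2.1}, the total length of the
steps is at most $2b(\delta_p)(1+4/(\alpha\beta))$. If $\lambda_k<1$, then
$\lambda_k/\theta$ violates (\ref{eq:5.1}), so
$L\lambda_k\|d^k\|^2>2\theta(1-\beta)\alpha\delta_p$. Such a step has length at
least $2\theta(1-\beta)\alpha\delta_p/(L\rho)$, and the assertion follows. \QED

The other factor cannot be replaced. By a \emph{descent threshold method} we mean
any method that applies (T) at its current point $x$ with tolerances that never
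increase. It stays at $x$ after a restart. After an answer $z$, it moves to any
point $x'\in[x,z]$ with $f(x')\le f(x)$.

\begin{theorem} \label{thm:5.1}
Let $0<\gamma\le1/30$, let $\|\cdot\|$ be the Euclidean norm, and let
$$
D=\{x\in\mathbb{R}^2\mid\gamma|x_1|\le x_2\le\gamma\},\qquad
f(x)=\|x\|^2/2,\qquad w^0=(0,\gamma).
$$
For each $\eta\in[0,1)$, method (CGMN) attains $\Delta\le\varepsilon$ in
$O(\ln(1/\varepsilon))$ steps for all admissible answers of (T). On the other
hand, consider either

(i) any descent threshold method with $10\gamma\le\eta<1$, or

(ii) method (CGMI) with $\eta=0$, $\beta\le1/2$, and $\delta_p=2^{-p}\gamma^2$.

\noindent For each sufficiently small $\varepsilon$, there are admissible answers
of (T) for which this method needs at least $c\,\varepsilon^{-1/2}$ steps, where
$c>0$ depends only on $\gamma$ and $\eta$.
\end{theorem}
{\bf Proof.} The set $D_t$ lies in the cap $x_2\le\sqrt{2t}$, so
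$b(t)\le2\sqrt{2t}/\gamma$. The first assertion follows from Theorem
\ref{thm:4.1}.

For the second one, we first bring the method to a point $(0,r)$ and a tolerance
$\delta$ such that
\begin{equation} \label{eq:5.2}
\sqrt\varepsilon/\gamma<r\le C_3\sqrt\varepsilon\le\gamma/2,\qquad
(1-\eta)\delta\le(1-10\gamma)r^2,
\end{equation}
where $C_3$ depends only on $\gamma$ and $\eta$. Note that $\mu(x)=x_2^2$ when
$x_1=0$. In all the phases below we will have $\Delta>\varepsilon$, so there is
nothing to prove if one of them never ends.

In case (i), put $C_3=1/(\gamma\eta)$. While $x_2>C_3\sqrt\varepsilon$, we report a
restart if $x_2^2<\delta$ and return $z=\eta x$ otherwise. The iterates stay on the
axis $x_1=0$, and the first one with $x_2\le C_3\sqrt\varepsilon$ has
$r=x_2>\sqrt\varepsilon/\gamma$. At this point we report restarts until
$\delta\le r^2$.

In case (ii), put $C_3=\sqrt2/\gamma$, and choose $P$ so that $r^2=3\delta_P/2$
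lies in $(\varepsilon/\gamma^2,2\varepsilon/\gamma^2]$. The first answer is
$z=(0,r)$. It is admissible since $\gamma(\gamma-r)\ge\delta_1$. The unit step
satisfies (\ref{eq:5.1}) since $\beta\le1/2$. We then report restarts until
$\delta=\delta_P=2r^2/3$.

Thus (\ref{eq:5.2}) holds in both cases. It remains valid for all the later
tolerances, and all the later iterates satisfy $\|x\|\le r$.

Next we return $\bar z=(r,\gamma r)$ as long as $x_1<3\gamma r$. During this phase
$x=r(t,1-t+\gamma t)$ with $0\le t<3\gamma$. Hence
$\|x\|^2\ge(1-6\gamma)r^2$ and $\langle x,\bar z\rangle\le4\gamma r^2$. So
$\Delta(x)>\varepsilon$, and $\bar z$ is admissible by (\ref{eq:5.2}).

The last phase starts at a point with $x_1\ge3\gamma r$. As long as
$x_1\ge2\gamma r$, we return
$$
z=(-\sigma,\gamma),\qquad \sigma=(r^2-\|x\|^2+\gamma x_2)/x_1 .
$$
Here $0\le\sigma\le(r^2+\gamma r)/(2\gamma r)\le1$, so $z\in D$. Also,
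$\langle x,x-z\rangle=r^2$, so $z$ is admissible. The direction $d=z-x$ satisfies
$\|d\|\ge\gamma-r\ge\gamma/2$, and
$$
f(x+\lambda d)-f(x)=-\lambda r^2+\lambda^2\|d\|^2/2 .
$$
A step that does not increase $f$ therefore has length at most
$2r^2/\|d\|\le4r^2/\gamma$. Since $x_1$ has to decrease by $\gamma r$, this phase
lasts at least $\gamma^2/(4r)\ge\gamma^2/(4C_3\sqrt\varepsilon)$ steps. Throughout
it, $\Delta(x)\ge2\gamma^2r^2>\varepsilon$. \QED

On this problem, Proposition \ref{pro:5.1} gives $O(\varepsilon^{-1/2})$ steps in
total, so its order is attained.

\section{Examples} \label{sc:6}

Theorem \ref{thm:4.2} reduces the complexity of a problem to a geometric
calculation. In this section we suppose that (H1) and (H2) hold with the Euclidean
norm, $\eta\in(0,1)$, and $x^0\ne x^*$. Then
\begin{equation} \label{eq:6.1}
\|x-x^*\|\le\sqrt{2t/m}\qquad\forall x\in D_t .
\end{equation}
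The symbol $\asymp$ denotes two-sided bounds for small values of the argument,
with positive constants that may depend on the problem and on $\eta$.

\begin{corollary} \label{cor:6.1}
If $x^*$ is not an extreme point of $D$, then
$N_\eta(\varepsilon)\asymp1/\varepsilon$. If it is an extreme point, then
$N_\eta(\varepsilon)=o(1/\varepsilon)$. If the closed tangent cone of $D$ at $x^*$
contains no line, then $N_\eta(\varepsilon)\asymp\ln(1/\varepsilon)$.
\end{corollary}
{\bf Proof.} In the first case, $b$ is bounded away from zero by Lemma
\ref{lm:2.1}(iii). In the second case, for small $r>0$ the convex hull of
$\{x\in D\mid\|x-x^*\|\ge r\}$ is compact and does not contain $x^*$. Strict
separation gives a cap of diameter at most $2r$ that is a neighborhood of $x^*$ in
$D$. By (\ref{eq:6.1}), $b(t)\to0$ as $t\to0$. In the third case, there is a vector
$a$ with $\langle a,x-x^*\rangle\ge\|x-x^*\|$ on $D$. The cap
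$\langle a,x-x^*\rangle\le\|a\|\sqrt{2t/m}$ shows that $b(t)=O(\sqrt t)$. \QED

For a polytope, only two orders are therefore possible: $\ln(1/\varepsilon)$ at a
vertex and $1/\varepsilon$ at any other boundary point. No strict complementarity
is needed. In particular, the rates $O(k^{-2})$ that prescribed step-sizes give for
solutions inside a proper face of positive dimension \cite{Bac21,WKP23} cannot be
guaranteed for all $\eta$-oracles, however small $\eta>0$ is. For the exact method,
rates $o(1/k)$ were obtained under other conditions in \cite{Pok26a,Pok26b}.

\begin{corollary} \label{cor:6.2}
Let $n\ge2$ and $\kappa>1$. Suppose that, in orthonormal coordinates
$(u,w)\in\mathbb{R}^{n-1}\times\mathbb{R}$ with origin at $x^*$, the set $D$
coincides near $x^*$ with $\{w\ge g(u)\}$, where $g(u)\asymp\|u\|^\kappa$. Then
$$
N_\eta(\varepsilon)\asymp
\begin{cases}
\ln(1/\varepsilon) & \mbox{if } f'(x^*)\ne0,\ \kappa\le2,\\
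\varepsilon^{-(1-2/\kappa)} & \mbox{if } f'(x^*)\ne0,\ \kappa>2,\\
\varepsilon^{-(1-1/\kappa)} & \mbox{if } f'(x^*)=0 .
\end{cases}
$$
\end{corollary}
{\bf Proof.} For small $s$, the cap $w\le s$ has diameter $O(s^{1/\kappa})$, and
$(0,s)$ is the midpoint of a segment in $D$ whose length has order
$s^{1/\kappa}$. If $f'(x^*)\ne0$, then $f'(x^*)$ is a positive multiple of $(0,1)$,
because the tangent cone is the half-space $w\ge0$. Hence $w=O(t)$ on $D_t$ and
$\Delta(0,s)=O(s)$. With Lemma \ref{lm:2.1}(iii), this gives
$b(t)\asymp t^{1/\kappa}$. If $f'(x^*)=0$, then $w=O(\sqrt t)$ on $D_t$ and
$\Delta(0,s)=O(s^2)$, so $b(t)\asymp t^{1/(2\kappa)}$. It remains to evaluate $J$.
\QED

For $\kappa\ge2$, these are the orders of the upper bounds in
\cite{LP66,GH15,KAP21}. They are thus optimal for the inexact method on each such
problem, over all step-sizes. The corollary also covers the unit
$\ell_\kappa$-ball with $1<\kappa<2$ when $x^*$ is a coordinate vector. If
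$f'(x^*)=0$ there, (CGMN) needs $O(\varepsilon^{-(1-1/\kappa)})$ steps, which
improves on the order $\varepsilon^{-1/2}$ provided by \cite{GH15}.

\begin{corollary} \label{cor:6.3}
Let $D$ be the set of symmetric positive semidefinite matrices with unit trace,
with the Frobenius norm, and let the solution $X^*$ be singular. If
$\operatorname{rank}X^*\ge2$, then $N_\eta(\varepsilon)\asymp1/\varepsilon$. If
$\operatorname{rank}X^*=1$, then $N_\eta(\varepsilon)\asymp\ln(1/\varepsilon)$ when
the least eigenvalue of $f'(X^*)$ is simple, and
$N_\eta(\varepsilon)\asymp\varepsilon^{-1/2}$ when it is multiple.
\end{corollary}
{\bf Proof.} The first assertion follows from Corollary \ref{cor:6.1}. Let
$X^*=e_1e_1^\top$ in a suitable orthonormal basis. By optimality, $e_1$ is an
eigenvector for the least eigenvalue of $f'(X^*)$. On $D$ we have
$\|X-X^*\|^2\le2(1-X_{11})$, so the cap $1-X_{11}\le s$ has diameter
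$O(\sqrt s)$.

If the eigenvalue is simple and $\gamma>0$ is its distance to the next one, then
$\Delta(X)\ge\langle f'(X^*),X-X^*\rangle\ge\gamma(1-X_{11})$. Hence
$b(t)=O(\sqrt t)$.

If it is multiple, we may suppose that $e_2$ is another eigenvector for it. By
(\ref{eq:6.1}), $1-X_{11}=O(\sqrt t)$ on $D_t$, so $b(t)=O(t^{1/4})$. Conversely,
for $s\in(0,1)$ the matrix $X_s=(1-s)e_1e_1^\top+se_2e_2^\top$ satisfies
$$
\Delta(X_s)\le Ls^2,\qquad
X_s\pm\sqrt{s(1-s)}\,(e_1e_2^\top+e_2e_1^\top)\in D .
$$
Lemma \ref{lm:2.1}(iii) with $s=\sqrt{t/L}$ now gives $b(t)\asymp t^{1/4}$. \QED

\end{document}
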